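# A superlinear lower bound for every pivot rule of the primal simplex algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Can the primal simplex algorithm always reach an optimum in a number of pivots that is linear in the number of constraints, if the pivots are chosen in the best possible way? We show that it cannot. For every $d\ge 73$ and every $n\ge 2^{6d^2}$, we construct a non-degenerate linear program with $d$ variables and at most $n$ inequalities, and a starting vertex from which every sequence of improving pivots to the optimum has length $\Omega(dn/\log d)$. Letting $d$ grow with $n$ gives the bound $\Omega(n\sqrt{\log n}/\log\log n)$. Thus the monotone diameter of simple polytopes is not bounded by any linear function of the number of facets. The proof converts connected layer families, a combinatorial abstraction of polyhedra, into actual polytopes. The result concerns improving paths only. It gives no bound on the undirected diameter, and it does not exclude a polynomial pivot rule.

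*Keywords:* Simplex algorithm; Pivot rules; Lower bounds; Monotone diameter; Hirsch conjecture; Connected layer families

## 1. Introduction

A central question in linear programming is how many pivots the primal simplex algorithm needs. For the minimum cost flow problem, Orlin [1] gave a pivot rule that needs only polynomially many. Tarjan [2] and Goldfarb and Hao [3] had obtained polynomial bounds earlier, but only by allowing pivots that make the objective worse. For general linear programs, much less is known about the effect of requiring every pivot to improve the objective.

In practice the number of pivots is usually a small multiple of the number of constraints [4]. Many particular rules take exponentially many pivots in the worst case (see, for example, [5–7]), but such examples do not limit what a better rule could do. A lower bound for all rules requires a polytope on which every improving path is long. Kalai [8] showed that an improving path of quasi-polynomial length always exists (see also [9]). In the other direction, Todd [10], building on Klee and Walkup [11], found $d$-dimensional polytopes with $n$ facets that require $\frac54(n-d)$ improving pivots. To our knowledge, no superlinear lower bound has been published.

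In this paper we prove one. For $d\ge73$ and $n\ge 2^{6d^2}$, we construct a simple $d$-dimensional polytope with at most $n$ facets on which every pivot rule, started at a specified vertex, performs $\Omega(dn/\log d)$ pivots. The objective function takes distinct values at distinct vertices. The rule may be randomized, may know the optimum, and may spend unlimited time on each pivot. Consequently the monotone Hirsch bound $n-d$ cannot be repaired by multiplying it by any constant.

Several related results should be distinguished from ours.

(i) If the objective is ignored, the known lower bounds on the diameter exceed $n-d$ only by a constant factor [11,12]; see the discussion in [13]. We do not improve them.

(ii) Eisenbrand, Hähnle, Razborov and Rothvoß [14] proved an almost quadratic lower bound for connected layer families. These are set systems that need not come from polyhedra.

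(iii) Black [15] and Black and Xue [13] constructed polytopes on which all paths of the shadow-vertex type are exponentially long.

(iv) Black [16] showed that the monotone diameter of lattice polytopes in $[0,3]^d$ is not polynomially bounded in $d$. There the length is compared with the dimension, not with the number of facets.

(v) On the positive side, network flow polytopes satisfy the Hirsch bound [17], and polynomial pivot sequences exist on 0/1-polytopes [18]. Polynomial improving walks exist on all polyhedra if steps along circuits are allowed [19].

Our main theorem transfers lower bounds from the setting of [14] to polytopes. From a connected layer family with $r$ symbols and $L$ layers, we build a polyhedron in which each symbol owns a quadrant. Every improving path from the starting vertex to the optimum passes through the corners of these quadrants at least $(L-1)/4$ times in total. We then round each corner with $N$ new facets, so that each passage costs $N$ pivots. For large $N$, the number of facets is about $rN$ and the number of pivots is at least about $LN/4$. By [14], the ratio $L/r$ can be made arbitrarily large.

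Besides the families of [14], we use three earlier ideas. Unwanted edges are made non-improving, as in [10]. The objectives for which a vertex is optimal are deliberately restricted, as in [15]. Polygons with many sides serve as building blocks in fixed dimension, as in [5,7].

### 1.1. Notations and definitions

We maximize a linear function $c$ over a pointed polyhedron in $\mathbb R^d$. A $d$-dimensional polyhedron is *simple* if each vertex lies on exactly $d$ facets. The function $c$ is *generic* if it takes distinct values at distinct vertices. An edge from $x$ to $y$ is *improving* if $c(y)>c(x)$, and a *monotone path* is a path of improving edges. A *$c$-maximal* vertex is one that maximizes $c$.

We let $\mu(d,n)$ denote the largest length of a shortest monotone path from a vertex to the $c$-maximal vertex. The maximum is taken over all simple $d$-dimensional polytopes with at most $n$ facets, all generic $c$, and all starting vertices.

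**Definition 1** [14]. A *connected layer family* on the *symbols* $1,\dots,r$ is a sequence $F_1,\dots,F_L$ of non-empty, pairwise disjoint families of $k$-element sets of symbols, called *layers*, with the following property. If $l<l'<l''$, $S\in F_l$ and $S''\in F_{l''}$, then some $S'\in F_{l'}$ contains $S\cap S''$.

The property holds trivially if $l'=l$ or $l'=l''$. We assume throughout that $L\ge2$, so that $0<k<r$.

### 1.2. Overview of the paper

Section 2 relates pivots to monotone paths and describes the effect of a small perturbation. In Section 3, we construct the staged polyhedron and show that monotone paths visit its corners many times. In Section 4, we round the corners and prove the transfer theorem. In Section 5, we deduce the lower bound on $\mu(d,n)$.

## 2. The primal simplex algorithm

On a simple polytope with a generic objective function, the algorithm has the following form. A pivot rule is any way of making the choice in the loop.

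```
algorithm primal-simplex;
begin
  x := the starting vertex;
  while an improving edge leaves x do
    choose such an edge and replace x by its other end;
end;
```

Every execution traces a monotone path to the optimum. If we use the slacks of the $n$ facets as variables, this is the usual simplex algorithm on a non-degenerate problem with $n$ variables and $n-d$ equations.

The polyhedron of Section 3 is degenerate. We will perturb it twice, once to round its corners and once to make it simple. The following standard facts cover both steps.

Let $A$ have $d$ columns and rank $d$, and suppose that $P(\varepsilon)=\{x: Ax\ge b+\varepsilon b'\}$ is non-empty for all small $\varepsilon\ge0$. For a vertex $x$ of $P(0)$, let $Q_x=\{y: A_xy\ge b'_x\}$, where the subscript selects the rows that are tight at $x$.

**Lemma 1.** *For all sufficiently small $\varepsilon>0$, the following hold.*

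*(a) The vertices of $P(\varepsilon)$ are the points $x+\varepsilon y$, where $x$ is a vertex of $P(0)$ and $y$ is a vertex of $Q_x$. We call $x$ the limit of $x+\varepsilon y$. Every vertex of $P(0)$ is a limit.*

*(b) The edges at $x+\varepsilon y$ have the same directions and tight rows as the edges of $Q_x$ at $y$. The bounded edges of $Q_x$ correspond to the edges whose other end also has limit $x$.*

*(c) If an edge leads from a vertex with limit $x$ to a vertex with limit $x'\ne x$, then $[x,x']$ is an edge of $P(0)$ with the same direction.*

*(d) For any $c$, the limit of a $c$-maximal vertex is $c$-maximal.*

**Proof.** Each basic solution and each of its slacks is an affine function of $\varepsilon$. Hence the signs of all slacks of all basic solutions are constant on some interval $(0,\varepsilon_0)$. A basic solution $x+\varepsilon y$ that is feasible on this interval is feasible at $\varepsilon=0$, and its tight rows are tight at $x$. So $x$ is a vertex of $P(0)$, and $y$ is a vertex of $Q_x$ with the same tight rows as $x+\varepsilon y$.

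Conversely, rows that are slack at $x$ remain slack at $x+\varepsilon y$ for each of the finitely many vertices $y$ of $Q_x$. The polyhedron $Q_x$ is pointed and contains $(P(\varepsilon)-x)/\varepsilon$, so it has a vertex. This proves (a) and (b).

In (c), the two vertices share $d-1$ independent tight rows, and so do their limits. The difference of the two vertices is a multiple of a fixed vector. The multiplier is affine in $\varepsilon$ and does not vanish on $[0,\varepsilon_0)$, so its sign is constant. For (d), a dual optimal solution supported on the tight rows of a vertex also certifies the optimality of its limit. □

It follows that the limits of the vertices on a monotone path form a monotone path, once repetitions are deleted.

## 3. The staged polyhedron

Fix a connected layer family $F_1,\dots,F_L$ on $r$ symbols. We work in $\mathbb R^{2r+1}$, with a pair of coordinates $(u_j,v_j)$ for each symbol $j$ and one further coordinate $h$, the *height*. The corresponding unit vectors are $U_j$, $V_j$ and $H$. For a set $S$ of symbols, let

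$$E(S)=\sum_{j\notin S}(U_j+V_j).$$

The polyhedron is organized in *stages*, which the following procedure creates.

```
procedure schedule;
begin
  for l := 1 to L do
  begin
    create a neutral stage for layer l;
    repeat |F_l| times     {each repetition is called a round}
      for j := 1 to r do
        create a j-opening stage, a j-closing stage and a
        neutral stage for layer l, in this order;
  end;
end;
```

We number the stages $2,3,\dots,T$ in order of creation, and we let $\lambda(t)$ be the index of the layer of stage $t$. The symbol $j$ is *active* in $j$-opening and $j$-closing stages. Let $\Gamma=10^{T+2}r$, and define

$$\xi_j=U_j+2H,\qquad \eta_j=2U_j+2V_j+3H,\qquad a(t,S)=\Gamma^{2t}E(S)+\Gamma^tH .$$

For a $j$-opening stage $t$, let

$$o_t=\frac{(\Gamma^{t+2}-\Gamma^{t+1})H-\xi_j}{\Gamma^2-1},\qquad
\Delta_t=\Gamma^t-h(o_t)=\frac{\Gamma^{t+1}-\Gamma^t+2}{\Gamma^2-1},\qquad
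\rho_t=\frac{\Gamma^2\Delta_t+1}{\Delta_t-1}.$$

The point $o_t$ is chosen so that, for every $S$,

$$a(t+1,S)+\xi_j-o_t=\Gamma^2\,(a(t,S)-o_t). \tag{1}$$

**Definition 2.** For $S\in F_{\lambda(t)}$, the *base point* $b(t,S)$ is $a(t,S)$, unless stage $t$ has an active symbol that is not in $S$. In the remaining cases, with $t$ a $j$-opening stage and $j\notin S$, we set

$$b(t,S)=a(t,S)-H,\qquad b(t+1,S)=o_t+\rho_t\,(b(t,S)-o_t). \tag{2}$$

Written out, the second point in (2) is

$$b(t+1,S)=\rho_t\Gamma^{2t}E(S)+\zeta_tU_j+(\Gamma^{t+1}+3)H,\qquad \zeta_t=\frac{\rho_t-1}{\Gamma^2-1}. \tag{3}$$

An opening stage has $t\ge3$, so $\Gamma^2/2\le\Delta_t\le\Gamma^{t-1}$. Since $\rho_t-\Gamma^2=(\Gamma^2+1)/(\Delta_t-1)$, we obtain

$$\Gamma^{3-t}<\rho_t-\Gamma^2\le3,\qquad 1<\zeta_t<2. \tag{4}$$

**Definition 3.** A *station* of stage $t$ with *set* $S\in F_{\lambda(t)}$ is a point $b(t,S)+s_1+\dots+s_r$. The *setting* $s_i$ of a symbol $i$ that is not active may be $0$, $\xi_i$ or $\eta_i$. The setting of an active symbol $j$ is $0$, except that $\xi_j$ is also allowed if the stage is $j$-closing and $j\in S$.

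**Definition 4.** A *decoy* of stage $t$ is a point $10^t\Gamma^{2t}E(S)+(\Gamma^t-2)H$, where $S\in F_l$ for some $l\ge\lambda(t)$.

**Definition 5.** The *generators* are the stations, the decoys and the origin. The *staged polyhedron* $K$ is the sum of their convex hull and the cone $C$ spanned by $-H$ and all $U_j$ and $V_j$.

Every vertex of $K$ is a generator, and $u_j,v_j\ge0$ on $K$. By (2)–(4), a station of stage $t$ with set $S$ has the following properties.

1. Its height lies between $\Gamma^t-1$ and $\Gamma^t+3r$.
2. If $j\in S$, then $(u_j,v_j)$ is $(0,0)$, $(1,0)$ or $(2,2)$. At the base point it is $(0,0)$.
3. If $j\notin S$, then $u_j,v_j\ge\Gamma^{2t}$ and $v_j\ge u_j/2$. At the base point, $u_j,v_j\le2\Gamma^{2t}$.

In particular, a station determines its stage, its set and its settings.

**Definition 6.** At a station, the symbol $j$ is *low* if $v_j=0$, and *high* otherwise. An edge from one station to another *captures* $j$ if $j$ changes from high to low.

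A low symbol belongs to the set of the station. A high symbol satisfies $v_j\ge u_j/2>0$.

**Definition 7.** A linear function $c$ is *suitable* if it is negative on $C\setminus\{0\}$, and $c(x)<c(y)$ for all generators $x,y$ with $h(x)<h(y)$.

The suitable functions form an open set, which contains $h-\varepsilon\sum_j(u_j+v_j)$ for small $\varepsilon>0$. From now on, $c$ is any suitable function.

The decoys will prevent a monotone path from skipping a stage. The modified base points (2) will force a captured symbol to move first to $(0,0)$ and then to $(1,0)$. The repeated rounds will force many captures.

To study the edges of $K$, we use *price functions*

$$f=h-\sum_j(\alpha_ju_j+\beta_jv_j),\qquad \alpha_j,\beta_j>0 .$$

Given $f$, we write $w_j=\alpha_j+\beta_j$ and $W(S)=\sum_{j\notin S}w_j$. Thus

$$f(E(S))=-W(S),\qquad f(\xi_j)=2-\alpha_j,\qquad f(\eta_j)=3-2w_j .$$

A linear function whose maximizers form a bounded face is negative on $C\setminus\{0\}$. Hence every bounded edge of $K$ is exactly the set of maximizers of some price function. We say that this function *exposes* the edge.

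**Lemma 2.** *Suppose that a station $x$ of stage $t$ with set $S$ maximizes a price function $f$ over $K$. Then:*

*(a) $W(S)\le2\Gamma^{-t}$, and so every symbol $j$ with $w_j\ge1/2$ belongs to $S$;*

*(b) if $t<T$, then $W(S')\ge\Gamma^{-t-1}/3$ for every $S'\in F_{\lambda(t+1)}$;*

*(c) no decoy of a stage after $t$, and no station of a stage after $t+1$, maximizes $f$.*

**Proof.** The origin is in $K$, so

$$0\le f(x)\le\Gamma^t+3r-\Gamma^{2t}W(S). \tag{5}$$

This gives (a). For (b), compare $x$ with the station $b(t+1,S')$ to get

$$\Gamma^{t+1}-1-2\Gamma^{2t+2}W(S')\le f(x)\le\Gamma^t+3r .$$

Since $\Gamma^t+3r+1\le\Gamma^{t+1}/3$, (b) follows.

For (c), we may assume that $t<T$. Let $S''$ be any set in a layer with index at least $\lambda(t+1)$. Comparing (5) with the value of the decoy of stage $t$ for $S''$ gives

$$W(S)\le10^tW(S'')+(3r+2)\Gamma^{-2t}\le10^tW(S'')+\Gamma^{-t-1}/12,$$

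where we used $t\ge2$. By Definition 1, some $S'\in F_{\lambda(t+1)}$ contains $S\cap S''$, and so $W(S')\le W(S)+W(S'')$. Together with (b), this yields

$$W(S'')\ge\frac{\Gamma^{-t-1}}{8\cdot10^t}. \tag{6}$$

Every station or decoy of a stage $\tau>t$ is built from such a set $S''$. By (6), a decoy of stage $\tau\ge t+1$ has value less than $\Gamma^\tau(1-10/8)<0$. A station of stage $\tau\ge t+2$ has value at most $\Gamma^\tau\bigl(2-\Gamma/(8\cdot10^t)\bigr)<0$. Since $f(x)\ge0$, neither is a maximizer. □

**Lemma 3.** *An improving edge that starts at a station of stage $t$ ends at a station of stage $t$ or $t+1$.*

**Proof.** The edge is bounded because $c$ is negative on $C\setminus\{0\}$. Its other end is a generator of height at least $\Gamma^t-1$. This excludes the origin, all generators of earlier stages, and the decoys of stage $t$. Now apply Lemma 2(c) to a price function that exposes the edge. □

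The next two lemmas restrict which pairs of stations can be joined by an edge.

**Lemma 4.** *Let $[x,y]$ be an edge between stations at which the symbol $i$ has different settings $s_i$ and $s_i'$. If exchanging these settings produces two stations, then $y-x$ is a positive multiple of $s_i'-s_i$. In particular, $x$ and $y$ then agree in the coordinates of every other symbol.*

**Proof.** The two new stations have the same midpoint as $x$ and $y$, so they lie on the edge. One of them is $x+s_i'-s_i$. □

**Lemma 5.** *Let $t$ be a $j$-opening stage. Let $S,S'\in F_{\lambda(t)}$ with $j\in S$ and $j\notin S'$, and let $s$ be a sum of settings of the symbols other than $j$. Consider the stations*

$$p=b(t,S)+s,\quad p^+=b(t+1,S)+\xi_j+s,\quad q=b(t,S')+s,\quad q^+=b(t+1,S')+s .$$

*Neither $[p,q^+]$ nor $[q,p^+]$ is an edge of $K$.*

**Proof.** Let $o=o_t+s$. By (1) and (2),

$$p^+-o=\Gamma^2(p-o),\qquad q^+-o=\rho_t(q-o).$$

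Both factors exceed 1. The points $p$ and $p^+$ have $v_j=0$, while $q$ has $v_j>0$, so the two rays from $o$ lie on different lines. Hence $p,p^+,q^+,q$ are, in this order, the vertices of a plane convex quadrilateral. Its diagonals cross at a point interior to both. A face of $K$ that contains one diagonal therefore contains the other, and it cannot be an edge. □

**Lemma 6.** *Consider an improving edge from a station $x$ to a station $y$.*

*(a) If $(u_j,v_j)=(0,0)$ at $x$, then $(u_j,v_j)$ is $(0,0)$ or $(1,0)$ at $y$.*

*(b) If the edge captures $j$, then $(u_j,v_j)=(0,0)$ at $y$.*

**Proof.** Let $S$ and $S'$ be the sets of $x$ and $y$, and let $f$ expose the edge.

(a) Suppose first that the stage of $x$ is not $j$-opening. Then $x+\xi_j$ is a station, so $\alpha_j\ge2$. By Lemma 2(a), $j\in S'$. Also $f(\eta_j)<0$, so the setting of $j$ at $y$ is not $\eta_j$. The claim follows.

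Now suppose that the stage of $x$ is $j$-opening. By Lemma 3, $j$ is active at $y$, and the claim is clear if $j\in S'$. Assume that $j\notin S'$. Then $x$ and $y$ differ in $v_j$, so by Lemma 4 all other symbols have equal settings at $x$ and $y$. If $y$ is in the opening stage, then $h(y)=h(x)-1$, and the edge is not improving. If $y$ is in the closing stage, then $[x,y]$ has the form $[p,q^+]$, contrary to Lemma 5.

(b) Assume instead that $(u_j,v_j)=(1,0)$ at $y$, so that $j\in S'$ and its setting at $y$ is $\xi_j$. Suppose first that $j$ is not active at $y$. Then $f(\xi_j)\ge f(\eta_j)$, which gives $w_j\ge1/2$. By Lemma 2(a), $j\in S$. Since $j$ is high at $x$, its setting there is $\eta_j$, and it is not active there. By Lemma 4, $y-x$ is a positive multiple of $\xi_j-\eta_j$. This vector has height $-1$, so the edge is not improving.

Now suppose that $y$ is in a $j$-closing stage. Then $j$ is active and high at $x$, so $j\notin S$. Again all other symbols have equal settings. If $x$ is in the closing stage, then $h(y)=h(x)-1$ by (3). If $x$ is in the opening stage, then $[x,y]$ has the form $[q,p^+]$. Both cases are impossible. □

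**Lemma 7.** *Consider an improving edge from a station $x$ with set $S$ to a station $y$ with set $S'\ne S$ in the same layer. If the same symbols are low at $x$ and at $y$, then $c(E(S'))>c(E(S))$.*

**Proof.** Call $S$ and $S'$ *alike* at a stage if the stage is neutral, or if its active symbol belongs to both sets or to neither. At such a stage $\tau$, Definition 2 and (3) give

$$b(\tau,S')-b(\tau,S)=\theta\,(E(S')-E(S))\quad\text{for some }\theta>0, \tag{7}$$

and the two sets allow the same settings. Let $t$ be the stage of $x$, and let $f$ expose the edge.

Suppose that $y$ is also in stage $t$. An active symbol is low exactly when it belongs to the set, so $S$ and $S'$ are alike at $t$. Since $|S|=|S'|$, the points $x$ and $y$ differ in the coordinates of at least two symbols. By Lemma 4, all their settings agree. Hence $y-x$ is the vector (7), and the claim follows.

It remains to show that $y$ cannot be in stage $t+1$. Suppose that it is, and that the sets are alike at both stages. Replacing $S$ by $S'$ in $x$ shows that $W(S)\le W(S')$. Replacing $S'$ by $S$ in $y$ shows the reverse inequality. So the station obtained from $x$ also maximizes $f$. It differs from $x$ and has the same height, whereas $h(y)>h(x)$. Hence it is not on the edge, a contradiction.

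Otherwise, an active symbol $j$ of stage $t$ or $t+1$ belongs to exactly one of the two sets. It is high at one end of the edge, and therefore at both. So it is not in the set at any end where it is active. This leaves two cases.

*Case 1: stage $t$ is neutral, stage $t+1$ is $j$-opening, and $j\in S\setminus S'$.* As before, $W(S)\le W(S')$. Replacing $S'$ by $S$ in $y$ increases $f$ by $\Gamma^{2t+2}(W(S')-W(S))+1>0$, a contradiction.

*Case 2: stage $t$ is $j$-closing, stage $t+1$ is neutral, and $j\in S'\setminus S$.* Now $W(S')\le W(S)$. In $x$, replace $S$ by $S'$ and give $j$ the setting $\xi_j$. By (3), this changes $f$ by

$$-1+\rho_{t-1}\Gamma^{2t-2}W(S)-\Gamma^{2t}W(S')+(\zeta_{t-1}-1)\alpha_j\;\ge\;-1+(\rho_{t-1}-\Gamma^2)\Gamma^{2t-2}W(S).$$

By (4) and Lemma 2(b), the right-hand side is at least

$$-1+\Gamma^{4-t}\,\Gamma^{2t-2}\,\Gamma^{-t-1}/3=-1+\Gamma/3>0 .$$

This is again a contradiction. □

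We can now count the captures.

**Theorem 1.** *The polyhedron $K$ has a vertex $x^0$ with the following property. For every suitable $c$, every monotone path from $x^0$ to a $c$-maximal vertex consists of stations, ends with all symbols high, and makes at least $(L-1)/4$ captures.*

**Proof.** Take the price function with $\alpha_j=\beta_j=\Gamma^{-2}/(4(r-k))$ for all $j$. Then $W(S)=\Gamma^{-2}/2$ for every $k$-element set $S$, and $f(\eta_j)>f(\xi_j)>0$. Stations of stage 2 have positive value, while all decoys and all later stations have negative value. So the maximizing generators are the stations of stage 2 in which every symbol $j$ has the setting $\eta_j$. One of them is a vertex, and we take it as $x^0$.

A $c$-maximal vertex has the largest possible height, $\Gamma^T+3r$. It is a station of the neutral stage $T$, again with all settings $\eta_j$. Thus no symbol is low at either end of the path. By Lemma 3, the path consists of stations and visits all stages in order.

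Suppose that the set of low symbols stays constant while the path is in layer $l$. By Lemma 7, the set of the current station then changes at most $|F_l|-1$ times in this layer. The layer has $|F_l|$ rounds, so in some round all visited stations have the same set $S$. Each $j\in S$ is low in the $j$-opening stage of that round, and no symbol outside $S$ is low. Hence the constant set of low symbols is $S$, a member of $F_l$.

The layers are disjoint. So for each $i\le L/2$, some symbol changes between low and high on an edge with both ends in layers $2i-1$ and $2i$. This gives at least $\lfloor L/2\rfloor$ changes. Every symbol starts and ends high, so exactly half of all changes are captures. □

## 4. The rounded staged polyhedron

In this section, we make every capture expensive. Fix an integer $N\ge2$.

**Definition 8.** For $\delta>0$, the *rounded staged polyhedron* $P$ consists of the points of $K$ that satisfy the *rounding inequalities*

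$$i\,u_j+Nv_j\ge\delta\,(3Ni-i^2/2),\qquad i=1,\dots,N,\quad j=1,\dots,r. \tag{8}$$

For $\delta=0$ these inequalities hold throughout $K$. We choose $\delta$ so small that Lemma 1 applies, with $P(0)=K$ and $P(\delta)=P$.

Let $x$ be a vertex of $K$. We write $K_x$ for the cone generated by $K-x$, and $J(x)$ for the set of symbols with $(u_j,v_j)=(0,0)$ at $x$. The polyhedron $Q_x$ of Lemma 1 is $K_x$ cut by the inequalities (8) for $j\in J(x)$, with $\delta$ replaced by 1. We first show that different corners do not interact.

**Lemma 8.** *Let the vertex $x$ be a station. Let $J'$ be $J(x)$, with the active symbol removed if $x$ is in an opening stage. Then $K_x$ is the direct sum of the cone*

$$K_x^0=\{y\in K_x: u_j=v_j=0\text{ for all }j\in J'\}$$

*and the two-dimensional cones spanned by $\xi_j$ and $V_j$, for $j\in J'$.*

**Proof.** For $j\in J'$, the point $x+\xi_j$ is a station and $V_j\in C$. So $K_x$ contains the sum. The sum is direct because the coefficients of $\xi_j$ and $V_j$ are the coordinates $u_j$ and $v_j$.

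For the reverse inclusion, consider the linear map $\pi_j(y)=y-u_j(y)\xi_j-v_j(y)V_j$. It sets the coordinates of $j$ to zero and lowers the height by $2u_j$. We claim that $\pi_j(K)\subseteq K$. Clearly $\pi_j(C)\subseteq C$, so it suffices to check the generators.

The origin, and the decoys whose set contains $j$, are fixed by $\pi_j$. At a station whose set contains $j$, changing the setting of $j$ to $0$ gives another station and lowers the height by 0, 2 or 3. The map $\pi_j$ lowers it by 0, 2 or 4, respectively, so the image is in $K$. At a station or decoy of stage $t$ whose set omits $j$, we have $2u_j\ge2\Gamma^{2t}>h$. Its image therefore lies in $C$, which is contained in $K$. This proves the claim.

For $j\in J'$ we have $\pi_j(x)=x$, so $\pi_j$ maps $K_x$ into itself. Moreover, $u_j,v_j\ge0$ on $K_x$. Applying the maps $\pi_j$ for $j\in J'$ in turn gives the required decomposition. □

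**Lemma 9.** *Let $[z,z']$ be an edge of $P$ whose ends have limits $x$ and $x'$, where $x$ is a station. Suppose that $j\in J(x)$ and that $(u_j,v_j)$ changes along the edge. Then:*

*(a) the coordinates of all other symbols of $J(x)$ are constant along the edge;*

*(b) if $x'=x$, then some rounding inequality of $j$ is tight along the whole edge;*

*(c) if $x'\ne x$, then some rounding inequality of $j$ is tight at $z$, and the pair $(u_j,v_j)$ at $z$ is a positive multiple of the pair at $x'$.*

**Proof.** The set $J(x)\setminus J'$ has at most one element. So Lemma 8 expresses $Q_x$ as a product in which different symbols of $J(x)$ belong to different factors. An edge of a product moves in only one factor, which proves (a).

The factor of $j$ is a pointed cone $D$, on which $u_j,v_j\ge0$, cut by the rounding inequalities of $j$. These cut off the apex of $D$, so one of them is tight at every vertex of the factor.

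Consider an edge of the factor along which $(u_j,v_j)$ changes. If a rounding inequality is tight along it, then $u_j$ and $v_j$ move in opposite directions, and the edge is bounded. If none is, then the edge lies on an extreme ray of $D$. In that case it is unbounded, because scaling a point up preserves (8), and its vertex is a positive multiple of its direction. Parts (b) and (c) now follow from Lemma 1(b) and (c). □

**Lemma 10.** *A monotone path in $P$ from a vertex with limit $x^0$ to a $c$-maximal vertex has at least $N(L-1)/4$ edges.*

**Proof.** By Lemma 1, the limits form a path to which Theorem 1 applies. We assign $N$ edges to each of its captures. In this proof, we write $(u,v)=(u_j,v_j)/\delta$. At a point of $P$ where a rounding inequality of $j$ is tight,

$$Nv=\max_{1\le i\le N}\bigl(i(3N-u)-i^2/2\bigr), \tag{9}$$

and the tight inequalities are those that attain the maximum.

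Consider a capture of $j$, and let $z$ be the vertex of $P$ at which the corresponding edge ends. By Lemma 6(b), the pair of $j$ at the limit of $z$ is $(0,0)$. By Lemma 9(c), applied to the capturing edge traversed backwards, (9) holds at $z$ and $v\ge u/2$ there. If $u\ge2N$, then (9) would give $v\le N/2$, which is impossible. Hence $u<2N$ at $z$.

Since $j$ is high at the end of the path, its pair at the limit eventually leaves $(0,0)$. Let $z^*$ be the last vertex before this first happens. By Lemma 6(a), the pair moves to $(1,0)$. By Lemma 9(c), (9) holds at $z^*$ with $v=0$. Hence $u=3N-1/2$ at $z^*$.

Between $z$ and $z^*$, an edge whose ends have different limits does not change $u$, by Lemma 1(c). So every edge there that changes $u$ has a tight rounding inequality of $j$, by Lemma 9(b).

For each $i=1,\dots,N$, one of these edges contains a point with $u=3N-i$. At that point the maximum in (9) is attained only by the index $i$. So inequality $i$, and no other rounding inequality of $j$, is tight along that whole edge. We have therefore found $N$ distinct edges.

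Different captures of the same symbol use disjoint parts of the path. By Lemma 9(a), no edge is assigned to two different symbols. Theorem 1 completes the proof. □

It remains to make $P$ simple and bounded, and to count its facets.

**Theorem 2.** *Suppose that there is a connected layer family with $r$ symbols and $L\ge2$ layers. Then for every $N\ge2$,*

$$\mu\bigl(2r+1,\;rN+2^{21r^2}\bigr)\ge N(L-1)/4 .$$

**Proof.** Relax the right-hand sides of $P$ by a small generic vector, so that the resulting polyhedron $P'$ is simple and Lemma 1 applies. Choose a vertex $z^0$ of $P'$ whose limit in $P$ has limit $x^0$ in $K$. By Lemmas 1 and 10, for every suitable $c$, every monotone path from $z^0$ to a $c$-maximal vertex has at least $N(L-1)/4$ edges.

The recession cone of $P'$ is $C$. Add the inequality $\sum_j(u_j+v_j)-h\le M$, with $M$ so large that it is slack at all vertices of $P'$. The result is a simple polytope. Its new vertices lie on unbounded edges of $P'$, which are not improving, so no monotone path from $z^0$ reaches them. The polytope does not depend on $c$, and the suitable functions form an open set. We may therefore take $c$ to be both suitable and generic.

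The layers contain at most $2^r$ sets in total, so there are at most $(3r+1)2^r\le8^r$ stages. Each stage has at most $2^r(3^r+1)\le8^r$ stations and decoys. Thus the generators and the $2r+1$ extreme rays of $C$ number at most $2^{7r}$ in all. Each facet of $K$ is determined by $2r+1$ of them, so $K$ has fewer than $2^{7r(2r+1)}\le2^{21r^2}$ facets. We have added $rN+1$ inequalities. □

## 5. Monotone diameter of polytopes

We now apply Theorem 2 to the families of Eisenbrand, Hähnle, Razborov and Rothvoß. The next lemma is their lower bound. We include a short version of the argument in order to fix the constants.

**Lemma 11** [14]. *Let $k\ge9$ and $q=\lfloor k/(4\ln k)\rfloor$. There is a connected layer family with $4k$ symbols and $(k+1)q$ layers.*

**Proof.** Split the symbols into two sides $X$ and $Y$ of size $2k$. We first color the $k$-element sets with $q$ colors so that, for each $(k-1)$-element set $R$ and each side, all colors occur among the extensions of $R$ by one symbol of that side.

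Choose the colors independently and uniformly. For a given $R$ and side, the requirement fails with probability at most $qe^{-k/q}\le k^{-3}$. This event shares colored sets with fewer than $2k^2$ other such events. The Lovász local lemma [20] states that events of probability at most $p$, each mutually independent of all but at most $D$ of the others, can all be avoided if $ep(D+1)\le1$. Since $2e/k\le1$, the coloring exists.

For $0\le m\le k$ and each color $\gamma$, let the layer $(m,\gamma)$ consist of the sets of color $\gamma$ with exactly $m$ symbols in $Y$. These layers are non-empty and disjoint. Order them lexicographically.

Suppose that the layer $(m,\gamma)$ lies strictly between the layers of $S$ and $S''$. Then $S\cap S''$ has at most $m$ symbols in $Y$, at most $k-m$ symbols in $X$, and fewer than $k$ symbols in total. Extend it to a $(k-1)$-element set within these two limits. Then add a symbol from the side that is still below its limit, chosen so that the color is $\gamma$. The resulting set belongs to the layer $(m,\gamma)$. □

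**Theorem 3.** *Let $d\ge73$ and $n\ge2^{6d^2}$, and let $k=\lfloor(d-1)/8\rfloor$. Then*

$$\mu(d,n)\ge\frac n{32}\left\lfloor\frac k{4\ln k}\right\rfloor=\Omega\!\left(\frac{dn}{\log d}\right).$$

*In particular, $\max_d\mu(d,n)=\Omega\bigl(n\sqrt{\log n}/\log\log n\bigr)$.*

**Proof.** Take the family of Lemma 11, for which $r=4k<d/2$ and $L-1\ge kq$. Let $N=\lceil n/(2r)\rceil$. Since $21r^2\le21d^2/4$, we have $rN+2^{21r^2}+14\le n$.

Theorem 2 gives a simple polytope of dimension $8k+1$ and a starting vertex that requires at least $Nkq/4\ge nq/32$ pivots. Taking the product with at most seven segments raises the dimension to $d$ and adds at most 14 facets. Extend the objective function generically. A monotone path in the product projects to a monotone path in the original polytope, so the bound is preserved.

For the last statement, take $d=\lfloor\sqrt{(\log_2n)/6}\rfloor$. □

Thus for every constant $B$ there is a non-degenerate linear program, with a given starting basis, on which every pivot rule performs more than $B$ pivots per constraint. By Theorem 2, any better lower bound for connected layer families would improve the dependence on $d$.

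The construction has two limitations. First, Lemma 3 relies on the decoys being lower than the stations, so the argument does not apply if pivots may worsen the objective, as they may in [2,3]. Second, our bound on the number of facets of $K$ is exponential in $r^2$. This is why we take $n$ large, and why the bound in terms of $n$ alone is only slightly superlinear. We do not determine whether $\mu(d,n)$ is bounded by a polynomial.

## References

[1] J.B. Orlin, A polynomial time primal network simplex algorithm for minimum cost flows, *Mathematical Programming* 78 (1997) 109–129.

[2] R.E. Tarjan, Efficiency of the primal network simplex algorithm for the minimum-cost circulation problem, *Mathematics of Operations Research* 16 (1991) 272–291.

[3] D. Goldfarb and J. Hao, Polynomial-time primal simplex algorithms for the minimum cost network flow problem, *Algorithmica* 8 (1992) 145–160.

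[4] G.B. Dantzig, *Linear Programming and Extensions* (Princeton University Press, Princeton, NJ, 1963).

[5] V. Klee and G.J. Minty, How good is the simplex algorithm?, in: O. Shisha, ed., *Inequalities III* (Academic Press, New York, 1972) 159–175.

[6] N. Zadeh, A bad network problem for the simplex method and other minimum cost flow algorithms, *Mathematical Programming* 5 (1973) 255–266.

[7] N. Amenta and G.M. Ziegler, Deformed products and maximal shadows of polytopes, *Contemporary Mathematics* 223 (1999) 57–90.

[8] G. Kalai, Upper bounds for the diameter and height of graphs of convex polyhedra, *Discrete & Computational Geometry* 8 (1992) 363–372.

[9] G. Kalai and D.J. Kleitman, A quasi-polynomial bound for the diameter of graphs of polyhedra, *Bulletin of the American Mathematical Society* 26 (1992) 315–316.

[10] M.J. Todd, The monotonic bounded Hirsch conjecture is false for dimension at least 4, *Mathematics of Operations Research* 5 (1980) 599–601.

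[11] V. Klee and D.W. Walkup, The $d$-step conjecture for polyhedra of dimension $d<6$, *Acta Mathematica* 117 (1967) 53–78.

[12] F. Santos, A counterexample to the Hirsch conjecture, *Annals of Mathematics* 176 (2012) 383–412.

[13] A.E. Black and L. Xue, Any proof of polynomial Hirsch must be completely incoherent, arXiv:2607.11628, 2026.

[14] F. Eisenbrand, N. Hähnle, A. Razborov and T. Rothvoß, Diameter of polyhedra: Limits of abstraction, *Mathematics of Operations Research* 35 (2010) 786–794.

[15] A.E. Black, Exponential lower bounds for many pivot rules for the simplex method, *Mathematical Programming* (2026).

[16] A.E. Black, Monotone diameters of lattice polytopes, arXiv:2609.08647, 2026.

[17] S. Borgwardt, J.A. De Loera and E. Finhold, The diameters of network-flow polytopes satisfy the Hirsch conjecture, *Mathematical Programming* 171 (2018) 283–309.

[18] L. Sanità, Polynomial sequences of Simplex pivots on 0/1-polytopes, arXiv:2611.26830, 2026.

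[19] B. Natura, Circuit diameter of polyhedra is strongly polynomial, arXiv:2602.06958, 2026.

[20] N. Alon and J.H. Spencer, *The Probabilistic Method*, 4th ed. (Wiley, Hoboken, NJ, 2016).
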